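\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Pure-strategy equilibria in nonzero-sum stopping games with nested information: immersion replaces the order condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$-player nonzero-sum stopping games in which the filtrations are nested, every player observes his own payoff processes, and the better informed player has priority in a tie. The payoff processes have integrable suprema and are right-continuous when time is continuous. They need not be ordered. We prove that a pure-strategy $\epsilon$-equilibrium exists for all such payoffs and all $\epsilon>0$ if and only if every filtration is immersed in the largest one. Time may be discrete or continuous, and the horizon may be finite or infinite. When there are finitely many dates, the same condition characterizes the existence of exact pure-strategy Nash equilibria. For two players and finitely many dates, we also show that the order condition in the existence theorem of Jacobovic (2021) is needed only at one stopping time, and only on an event which is null under immersion. Finally, we give a two-player game with three dates, satisfying neither condition, which has no $\epsilon$-equilibrium for small $\epsilon$, even in randomized stopping times.
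\end{abstract}

\section{Introduction}
\subsection{Stopping games}
In a stopping game each player chooses a stopping time, and the payoffs depend on who stops first and when. The model goes back to Dynkin \cite{Dynkin}. Much is known about the nonzero-sum case when all players share one filtration. Shmaya and Solan \cite{ShS} (resp.\ Laraki and Solan \cite{LS}) proved that two-player games in discrete (resp.\ continuous) time have $\epsilon$-equilibria in randomized stopping times. Simon \textit{et al.} \cite{SST} recently extended the discrete-time result to three players, and to any number of players when the filtration is conditionally atomless. In continuous time, with general payoffs for simultaneous stopping, existence fails for three players (Laraki \textit{et al.} \cite{LSV}).

Equilibria in pure strategies are usually obtained by ordering the payoff processes. Hamad\`ene and Zhang \cite{HZ} did so for two players by iterating best responses, and Hamad\`ene and Hassani \cite{HH} treated more players.

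\subsection{Asymmetric information}
For zero-sum games with different filtrations, De Angelis \textit{et al.} \cite{DMP} proved under order conditions that a value exists in randomized stopping times. A zero-sum game with asymmetric foresight is studied by De Angelis \textit{et al.} \cite{DHP}. In the nonzero-sum case, Mamer \cite{Mamer} and Ohtsubo \cite{Ohtsubo} assumed a monotone payoff structure, while Kwon and Palczewski \cite{KP} and Cao and Palczewski \cite{CP} constructed equilibria in exit games with private exit values.

The closest work to ours is that of Jacobovic \cite{J}. There, two players face finitely many dates. Player 1 has the larger filtration and has priority in a tie, and Player 2 observes his own payoff processes. Let $X^1_t$ (resp.\ $Y^1_t$) be the payoff of Player 1 when he (resp.\ his opponent) ends the game at time $t$. The main result of \cite{J} asserts the existence of a pure-strategy Nash equilibrium provided that
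\begin{equation}\label{eq:order}
X^1_t\geq Y^1_t\quad\text{for all }t.
\end{equation}
This condition excludes wars of attrition, in which a player hopes that his opponent will stop first.

In static Bayesian games with finite action sets, bounded payoffs and Polish type spaces, nested information guarantees an equilibrium (Jacobovic \textit{et al.} \cite{JLS}). Without an assumption on the information, even approximate equilibria may fail to exist (Hellman \cite{Hellman}, Simon and Tomkowicz \cite{ST1,ST2}). The preprint version of \cite{JLS} asks about $\epsilon$-equilibria in multi-stage games with nested information.

\subsection{The current work}
We determine exactly for which filtrations the condition \eqref{eq:order} can be discarded. The answer is immersion, also called hypothesis (H) \cite{BY}: the extra information of Player 1 must not help him to predict what the others will observe later. There are three results.
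\begin{enumerate}
\item Theorem \ref{thm:main} shows that, in the model of \cite{J}, a pure-strategy Nash equilibrium exists for all payoffs if and only if immersion holds. The same is true for $N$ players with nested filtrations, who observe their own payoffs and have priority in the order of their information. With $\epsilon$-equilibria in place of exact ones, it is also true for an infinite horizon, and in continuous time with right-continuous payoffs.
\item Theorem \ref{thm:two} treats arbitrary nested filtrations in the model of \cite{J}. Its hypothesis follows from \eqref{eq:order} and also from immersion, so it contains the existence result of \cite{J}.
\item Theorem \ref{thm:example} shows that some hypothesis is needed even if one allows both randomization and approximation. In particular, information which is nested at every date does not guarantee $\epsilon$-equilibria in a stopping game with three dates.
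\end{enumerate}

Several ideas come from earlier work. Sustaining optimal play in auxiliary zero-sum games by threats is the argument of Mertens and Neyman for games of perfect information (see \cite{Mertens,TR}, and \cite{LS} for stopping games). Known own payoffs were exploited in repeated games by Shalev \cite{Shalev}. The iteration in Subsection \ref{sub:iteration} is modelled on \cite{HZ}. The obstacle to the threat argument in our setting is that a player cannot detect a deviation of someone who is better informed. We therefore construct the strategies from the least informed player upwards, and let each player be punished only by those who know more than he does. The example in Theorem \ref{thm:example} adapts the tree construction of \cite{ST1}, with recursive majority (whose noise sensitivity is well known, see \cite{BKS}) in place of parity.

Section \ref{sec:main} describes the game, states the results and constructs the equilibrium. The remaining proofs are in Section \ref{sec:proofs}.

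\section{Game description and the main results}\label{sec:main}
Let the set of dates $\TT$ be one of
\[
\{0,1,\ldots,T\}\ \ (1\le T<\infty),\qquad \{0,1,\ldots\}\cup\{\infty\},\qquad [0,T]\ \ (0<T\leq\infty),
\]
and in all cases write $T\equiv\max\TT$. Fix a complete probability space $(\Omega,\cF,P)$. Filtrations are indexed by $\TT$, contain the null sets, and are right-continuous when time is continuous. Relations between random variables hold $P$-a.s., and $\min\emptyset=\inf\emptyset=\infty$.

For a filtration $\HH$, let $\cT(\HH)$ be the set of $\TT$-valued $\HH$-stopping times. Let $\cD(\HH)$ be the set of real $\HH$-adapted processes $S$ with $E\sup_{t\in\TT}|S_t|<\infty$ which, in continuous time, have right-continuous paths. No continuity at $T$ is required.

There are $N\geq2$ players. Player $i$ has a filtration $\FF^i=(\cF^i_t)_{t\in\TT}$, and
\begin{equation}\label{eq:nested}
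\cF^N_t\subseteq\cdots\subseteq\cF^2_t\subseteq\cF^1_t,\qquad\forall t\in\TT.
\end{equation}
A \emph{payoff system} is a family of processes $R^{i,j}\in\cD(\FF^i)$, $1\leq i,j\leq N$. It defines a game $\Gamma$ as follows:
\begin{itemize}
\item Each Player $i$ chooses $\tau_i\in\cT(\FF^i)$.
\item The game is ended at time $\hat\tau\equiv\min_j\tau_j$ by Player $\iota\equiv\min\{j;\tau_j=\hat\tau\}$.
\item The expected utility of Player $i$ is $J_i(\tau_1,\ldots,\tau_N)\equiv E[R^{i,\iota}_{\hat\tau}]$.
\end{itemize}
Since $\hat\tau=T$ forces $\iota=1$, we may and do assume that $R^{i,j}_T=R^{i,1}_T$ for all $i,j$.

\begin{remark}\label{rem:two}
For $N=2$ we write $\FF=\FF^1$, $\GG=\FF^2$, $X^i=R^{i,i}$, $Y^1=R^{1,2}$ and $Y^2=R^{2,1}$. When $\TT$ is finite, this is the game of \cite{J}.
\end{remark}

\begin{definition}
Let $\epsilon\geq0$. A profile $(\tau_1,\ldots,\tau_N)$ is a \emph{pure-strategy $\epsilon$-equilibrium} if
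\[
J_i(\alpha,\tau_{-i})\leq J_i(\tau_i,\tau_{-i})+\epsilon,\qquad\forall\, 1\le i\le N,\ \alpha\in\cT(\FF^i).
\]
For $\epsilon=0$ it is a \emph{pure-strategy Nash equilibrium}.
\end{definition}

\begin{definition}
A filtration $\GG$ is \emph{immersed} in a larger filtration $\FF$ if $E[Z|\cF_t]=E[Z|\cG_t]$ for every $t\in\TT$ and every bounded (equivalently, integrable) $\cG_T$-measurable $Z$.
\end{definition}

For example, immersion holds when $\FF$ is obtained from $\GG$ by adding a private type, or a private process, which is independent of $\cG_T$.

\begin{theorem}\label{thm:main}
Fix $\TT$ and filtrations which satisfy \eqref{eq:nested}. The following are equivalent:
\begin{enumerate}
\item[(a)] Each of $\FF^2,\ldots,\FF^N$ is immersed in $\FF^1$.
\item[(b)] For every payoff system and every $\epsilon>0$, $\Gamma$ has a pure-strategy $\epsilon$-equilibrium.
\end{enumerate}
If $\TT$ is finite, then they are also equivalent to:
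\begin{enumerate}
\item[(c)] For every payoff system, $\Gamma$ has a pure-strategy Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{remark}
Statement (c) is false whenever $\TT$ is infinite. Let Player 1 receive $1-e^{-t}$ if he ends the game at $t<T$, $0$ at time $T$, and $1$ if another player ends it. Let every other player receive $-1$ if he ends the game and $0$ otherwise. In a Nash equilibrium only Player 1 could end the game. He would then earn less than $\sup_{t<T}(1-e^{-t})$, an amount which he can secure up to an arbitrarily small error by a deterministic time.
\end{remark}

The equilibria which we construct rely on threats. We make no claim about subgame perfection.

\subsection{The best response of a less informed player}\label{sub:best}
Fix a filtration $\GG$, processes $X,Y\in\cD(\GG)$, a time $\rho\in\cT(\GG)$ and an integrable $\cG_\rho$-measurable random variable $\zeta$. For $a,b\in\TT$ put
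\begin{equation}\label{eq:H}
H(a,b)\equiv Y_b\one_{\{b\leq a,\ b\le\rho\}}+X_a\one_{\{a<b,\ a\leq\rho\}}+\zeta\one_{\{\rho<a\wedge b\}}.
\end{equation}
One should think of a player who stops at $a$, while the better informed players stop at $b$ and the less informed ones stop at $\rho$.

A \emph{plan} is a pair $\sigma\leq\theta$ in $\cT(\GG)$ such that
\begin{equation}\label{eq:plan}
\sigma\leq\rho\quad\text{and}\quad\sigma<\theta\qquad\text{on }\{\sigma<T\}.
\end{equation}
The player is asked to stop at $\sigma$, and he is punished at $\theta$ if he does not. Given a plan and a random time $\beta$, define
\begin{equation}\label{eq:prime}
\beta'\equiv\begin{cases}\beta,&\beta\leq\sigma,\\ \theta,&\beta>\sigma.\end{cases}
\end{equation}
The next proposition provides one plan which works against every $\beta$. Hence the player does not need to know what the better informed players intend to do before $\sigma$.

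\begin{proposition}\label{prop:plan}
Let $\GG$ be immersed in $\FF$. Let $\epsilon>0$, or let $\epsilon=0$ and $\TT$ be finite. Then there is a plan $(\sigma,\theta)$ such that
\begin{equation}\label{eq:enforce}
E\left[H(\alpha,\beta')-H(\sigma,\beta')\right]\leq\epsilon
\end{equation}
for every $\alpha\in\cT(\GG)$ and every $\beta\in\cT(\FF)$.
\end{proposition}
The proof is given in Subsection \ref{sub:iteration}.

\subsection{Recursive construction}\label{sub:construction}
Assume (a), and let $\epsilon$ be as in Proposition \ref{prop:plan}. We define $\sigma_i\in\cT(\FF^i)$ in the order $i=N,N-1,\ldots,1$. Put $\rho_N\equiv T$ and $\zeta_N\equiv0$. For $i<N$, once $\sigma_{i+1},\ldots,\sigma_N$ are known, put
\[
\rho_i\equiv\min_{j>i}\sigma_j,\qquad k_i\equiv\min\{j>i;\sigma_j=\rho_i\},\qquad\zeta_i\equiv R^{i,k_i}_{\rho_i}.
\]
By \eqref{eq:nested}, $\rho_i\in\cT(\FF^i)$ and $\zeta_i$ is $\cF^i_{\rho_i}$-measurable.

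For $i\geq2$, let $H_i$ be the function \eqref{eq:H} with the data
\[
\GG=\FF^i,\qquad X=X^i\equiv R^{i,i},\qquad Y=Y^i\equiv\min_{j<i}R^{i,j},\qquad\rho=\rho_i,\qquad\zeta=\zeta_i.
\]
Let $(\sigma_i,\theta_i)$ be the plan given by Proposition \ref{prop:plan} with $\FF=\FF^1$. The player who punishes Player $i$ is
\[
p_i\equiv\min\{j<i;R^{i,j}_{\theta_i}=Y^i_{\theta_i}\},
\]
which is $\cF^i_{\theta_i}$-measurable.

Finally, let $\sigma_1$ be $\epsilon$-optimal in the problem
\begin{equation}\label{eq:one}
\sup_{\alpha\in\cT(\FF^1)}E\left[R^{1,1}_\alpha\one_{\{\alpha\leq\rho_1\}}+\zeta_1\one_{\{\alpha>\rho_1\}}\right].
\end{equation}
For finite $\TT$ the supremum is attained, by backward induction. Replacing $\sigma_1$ by $T$ on $\{\sigma_1>\rho_1\}$ does not change its payoff, so we assume that $\sigma_1\leq\rho_1$ on $\{\sigma_1<T\}$. Together with \eqref{eq:plan}, this gives
\begin{equation}\label{eq:P}
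l<j\ \text{ and }\ \sigma_l<T\quad\Longrightarrow\quad\sigma_l\leq\sigma_j.
\end{equation}
Let $m(i)\equiv\min\{j\geq i;\sigma_j<T\}$, and define the strategies by
\begin{equation}\label{eq:tau}
\tau^*_i\equiv\begin{cases}
\sigma_i,&m(i)=i,\\
\theta_{m(i)},&i<m(i)\leq N\text{ and }p_{m(i)}=i,\\
T,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:tau}
For every $i$:
\begin{enumerate}
\item $\tau_i^*\in\cT(\FF^i)$.
\item On $\{\tau^*_i\neq\sigma_i\}$, both $\tau^*_i$ and $\sigma_i$ are greater than $\rho_i$.
\item If $i<N$, then $\min_{l>i}\tau^*_l=\rho_i$, and the smallest index attaining this minimum is $k_i$.
\end{enumerate}
\end{lemma}
The proof is given in Subsection \ref{sub:lemma}.

\subsection{Equilibrium result}
The necessity of immersion is the content of the next proposition, which is proved in Subsection \ref{sub:necessity}.

\begin{proposition}\label{prop:necessity}
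If some $\FF^i$ is not immersed in $\FF^1$, then there are a bounded payoff system and $\epsilon>0$ for which $\Gamma$ has no pure-strategy $\epsilon$-equilibrium.
\end{proposition}

\subsubsection*{Proof of Theorem \ref{thm:main}}
By Proposition \ref{prop:necessity}, each of (b) and (c) implies (a). It remains to assume (a) and to show that \eqref{eq:tau} is an $\epsilon$-equilibrium.

By the third part of Lemma \ref{lem:tau}, the best-response problem of Player 1 is \eqref{eq:one}. By the second part, $\tau^*_1$ earns the same as $\sigma_1$ in this problem. Hence it is $\epsilon$-optimal.

Now fix $i\geq2$. Let $U(a)$ be the realized payoff of Player $i$ when he chooses the date $a$ and the others follow \eqref{eq:tau}. Put $\beta\equiv\min_{l<i}\sigma_l\in\cT(\FF^1)$, and form $\beta'$ with the plan $(\sigma_i,\theta_i)$. We claim that, pathwise,
\begin{equation}\label{eq:pathwise}
U(a)-U(\tau^*_i)\leq H_i(a,\beta')-H_i(\sigma_i,\beta'),\qquad\forall a\in\TT.
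\end{equation}
The behaviour of the players $l>i$ is described by the third part of Lemma \ref{lem:tau}. For the other players, put $m\equiv m(1)$ and consider three cases.

\emph{Case 1: $m<i$.} By \eqref{eq:P}, $\beta=\sigma_m\leq\sigma_i\wedge\rho_i$, so $\beta'=\beta$. For $l<m$ we have $\tau^*_l\in\{\theta_m,T\}$, and hence $\tau^*_l>\beta$. For $l>m$ we have $\tau^*_l\geq\rho_m\geq\beta$. Thus Player $m$ ends the game at $\beta$, unless Player $i$ stops strictly earlier. If $a\geq\beta$, both sides of \eqref{eq:pathwise} vanish. If $a<\beta$, then \eqref{eq:pathwise} reads $X^i_a-R^{i,m}_\beta\leq X^i_a-Y^i_\beta$, which holds by the definition of $Y^i$.

\emph{Case 2: $m=i$.} Here $\tau^*_i=\sigma_i<T=\beta$, so $\beta'=\theta_i$. Player $p_i$ chooses $\theta_i$, and the other players $l<i$ choose $T$. Therefore $U(a)=H_i(a,\theta_i)$ for all $a$, and \eqref{eq:pathwise} is an equality.

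\emph{Case 3: $m>i$.} Here $\sigma_i=\beta=\beta'=T$. If $m=\infty$, then $\rho_i=T$ and $\tau^*_l=T$ for all $l$. Otherwise $\rho_i=\sigma_m<T$, and $\tau^*_l>\rho_i$ for every $l\leq i$. In both situations $U(a)=H_i(a,T)$ for all $a$, and $U(\tau^*_i)=H_i(T,T)$. Again \eqref{eq:pathwise} is an equality.

Substitute $a=\alpha\in\cT(\FF^i)$ in \eqref{eq:pathwise} and take expectations. By \eqref{eq:enforce}, Player $i$ gains at most $\epsilon$. \qed

\subsection{Two players without immersion}
In this subsection $N=2$, $\TT$ is finite, and the notation is that of Remark \ref{rem:two}. The filtrations are only assumed to be nested. Define, backwards in time,
\begin{equation}\label{eq:V2}
V_T\equiv Y^2_T,\qquad C_t\equiv E[V_{t+1}|\cF_t],\qquad V_t\equiv Y^2_t\wedge(X^2_t\vee C_t),\qquad 0\le t<T,
\end{equation}
and put
\[
\nu^*\equiv\min\left\{t<T;P(X^2_t>C_t\,|\,\cG_t)>0\right\}\wedge T\in\cT(\GG).
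\]

\begin{theorem}\label{thm:two}
Let $N=2$, let $\TT$ be finite, and assume that
\begin{equation}\label{eq:weak}
X^1_{\nu^*}\geq Y^1_{\nu^*}\qquad\text{on }\left\{\nu^*<T,\ X^2_{\nu^*}<C_{\nu^*}\right\}.
\end{equation}
Then there is $\tau^*\in\cT(\FF)$ such that $(\tau^*,\nu^*)$ is a pure-strategy Nash equilibrium. Moreover, $\nu^*$ is a best response to $\tau^*$ even within $\cT(\FF)$.
\end{theorem}

Clearly \eqref{eq:order} implies \eqref{eq:weak}. If $\GG$ is immersed in $\FF$, then backward induction shows that $V$ and $C$ are $\GG$-adapted. In that case $X^2_{\nu^*}>C_{\nu^*}$ on $\{\nu^*<T\}$, and the event in \eqref{eq:weak} is null.

\begin{remark}
We compare our results with the existence statement of \cite{J}. That statement is correct, since under \eqref{eq:order} the pair $(0,0)$ is an equilibrium. The particular pair produced by the recursion in the arXiv text of \cite{J} need not be one, because that recursion gives Player 1 the payoff $Y^1$ in a tie before $T$. For instance, take $T=2$ and the deterministic payoffs $X^1=(1,2,3)$, $X^2=(0,1,0)$, $Y^1=Y^2=0$. The recursion returns $(0,1)$, although $J_1(0,1)=1<2=J_1(1,1)$. Theorem \ref{thm:two} gives the equilibrium $(1,1)$. Our proofs use no result of \cite{J}.
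\end{remark}

A \emph{randomized stopping time} of a player is a stopping time of his filtration enlarged at time $0$ by a private uniform random variable. The two uniform variables are independent of each other and of $\cF$.

\begin{theorem}\label{thm:example}
There are $\epsilon>0$ and a game $\Gamma$ with $N=2$, $\TT=\{0,1,2\}$ and payoffs in $[-5,5]$ which has no $\epsilon$-equilibrium in randomized stopping times. In this game $X^i_t\leq Y^i_t$ for $i=1,2$ and all $t$.
\end{theorem}

Theorems \ref{thm:two} and \ref{thm:example} are proved in Subsections \ref{sub:two} and \ref{sub:example}.

\section{Proofs of Theorems \ref{thm:two} and \ref{thm:example} and of the auxiliary results}\label{sec:proofs}
We use two standard facts about stopping times $\alpha,\gamma$ of a filtration $\HH$. An event in $\cH_\gamma$ which is contained in $\{\gamma\leq\alpha\}$ belongs to $\cH_\alpha$. If $A\in\cH_\alpha\cap\cH_\gamma$, then the time which equals $\alpha$ on $A$ and $\gamma$ on $A^c$ is a stopping time. In particular, if $\sigma\le\theta$ and $\beta$ are in $\cT(\HH)$, then so is the time $\beta'$ of \eqref{eq:prime}.

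\subsection{Proof of Theorem \ref{thm:two}}\label{sub:two}
The following lemma will also give the finite case of Proposition \ref{prop:plan}.

\begin{lemma}\label{lem:finite}
Let $\TT$ be finite, let $X,Y\in\cD(\HH)$, and put $H(a,b)=Y_b\one_{\{b\leq a\}}+X_a\one_{\{a<b\}}$. Define
\[
V_T=Y_T,\qquad C_t=E[V_{t+1}|\cH_t],\qquad V_t=Y_t\wedge(X_t\vee C_t),\qquad 0\le t<T.
\]
Suppose that $\sigma,\beta\in\cT(\HH)$ satisfy
\begin{equation}\label{eq:hyp}
X_t\leq C_t\ \text{ on }\{t<\sigma\}\text{ for all }t<T,\qquad X_\sigma\geq C_\sigma\ \text{ on }\{\sigma<\beta\}.
\end{equation}
Let $\theta=\min\{t>\sigma;V_t=Y_t\}\wedge T$, and define $\beta'$ by \eqref{eq:prime}. Then $EH(\alpha,\beta')\leq EH(\sigma,\beta')$ for all $\alpha\in\cT(\HH)$.
\end{lemma}

\begin{proof}
Note that $H(\sigma,\beta')=H(\sigma,\beta)$. Put $G_t\equiv E[H(\sigma,\beta)|\cH_t]$ and $K_t\equiv E[H(\alpha,\theta)|\cH_t]$. We show by backward induction that
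\begin{equation}\label{eq:GK}
G_t\geq V_t\ \text{ on }\{t\leq\sigma\wedge\beta\},\qquad K_t\leq V_t\ \text{ on }\{\sigma<t\leq\alpha\wedge\theta\}.
\end{equation}
For $t=T$ both relations read $Y_T=V_T$. Let $t<T$.

Consider the first event. If $\beta=t$, then $G_t=Y_t\geq V_t$. If $\sigma=t<\beta$, then $G_t=X_t=X_t\vee C_t\geq V_t$. If $t<\sigma\wedge\beta$, then the induction hypothesis gives $G_t\geq C_t=X_t\vee C_t\geq V_t$.

Consider the second event. If $\theta=t$, then $K_t=Y_t=V_t$. If $\theta>t$, then $V_t\neq Y_t$, so $V_t=X_t\vee C_t$. In this case $K_t=X_t$ when $\alpha=t$, and $K_t\leq C_t$ when $\alpha>t$, by the induction hypothesis. This proves \eqref{eq:GK}.

The difference $H(\alpha,\beta')-H(\sigma,\beta')$ vanishes outside the disjoint events $\{\alpha=t<\sigma\wedge\beta\}$ and $\{\sigma=t<\alpha\wedge\beta\}$, $t<T$, which belong to $\cH_t$. On an event of the first kind, its conditional expectation given $\cH_t$ is $X_t-G_t\leq X_t-C_t\leq0$. On an event of the second kind, it is $E[K_{t+1}|\cH_t]-X_t\leq C_t-X_t\leq0$.
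\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:two}}
Let $\beta\in\cT(\FF)$ be a best response of Player 1 to $\nu^*$. It exists because $\TT$ is finite. Replacing $\beta$ by $\nu^*$ on $\{\nu^*<\beta,\ X^1_{\nu^*}\geq Y^1_{\nu^*}\}$ does not lower his payoff. So we may assume that $X^1_{\nu^*}<Y^1_{\nu^*}$ on $\{\nu^*<\beta\}$. By \eqref{eq:weak}, $X^2_{\nu^*}\geq C_{\nu^*}$ on this event. In addition, for $t<T$,
\[
P(X^2_t>C_t,\ \nu^*>t)=E\left[P(X^2_t>C_t|\cG_t)\one_{\{\nu^*>t\}}\right]=0.
\]
Thus \eqref{eq:hyp} holds with $\HH=\FF$, $X=X^2$, $Y=Y^2$ and $\sigma=\nu^*$. Put $\tau^*\equiv\beta'$. By Lemma \ref{lem:finite}, $\nu^*$ is a best response to $\tau^*$ within $\cT(\FF)$. The times $\tau^*$ and $\beta$ differ only where both exceed $\nu^*$, so $\tau^*$ is a best response to $\nu^*$. \qed

\subsection{Proof of Proposition \ref{prop:plan}}\label{sub:iteration}
Immersion is used only in the next lemma. It rests on the familiar fact that, under immersion, an $\FF$-stopping time acts on $\GG$-adapted payoffs as a mixture of $\GG$-stopping times. Throughout this subsection, $M\equiv|\zeta|+\sup_t|X_t|+\sup_t|Y_t|$. This random variable is integrable and bounds $|H|$.

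\begin{lemma}\label{lem:transfer}
Let $\GG$ be immersed in $\FF$. If a plan satisfies \eqref{eq:enforce} for all $\alpha,\beta\in\cT(\GG)$, then it satisfies \eqref{eq:enforce} for all $\alpha\in\cT(\GG)$ and $\beta\in\cT(\FF)$.
\end{lemma}

\begin{proof}
Let $\beta\in\cT(\FF)$. Since $\TT$ is compact and metrizable, $\beta$ has a regular conditional distribution given $\cG_T$. Let $(F_t)_{t\in\TT}$ be its distribution function. For a bounded $\cG_T$-measurable $Z$,
\[
E[Z\one_{\{\beta\leq t\}}]=E\left[E[Z|\cF_t]\one_{\{\beta\leq t\}}\right]=E\left[E[Z|\cG_t]\one_{\{\beta\leq t\}}\right]=E\left[Z\,P(\beta\leq t|\cG_t)\right].
\]
Hence $F_t=P(\beta\leq t|\cG_t)$, so $F$ is $\GG$-adapted. For $u\in(0,1)$ put $\beta_u\equiv\min\{t\in\TT;F_t\geq u\}$. Since $\{\beta_u\leq t\}=\{F_t\geq u\}$, we have $\beta_u\in\cT(\GG)$. For the same reason, for fixed $\omega$ the map $u\mapsto\beta_u(\omega)$ has distribution function $F(\omega)$ under Lebesgue measure.

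For $\alpha\in\cT(\GG)$, the integrand in \eqref{eq:enforce} equals $\Psi(\omega,\beta(\omega))$, where $\Psi$ is $\cG_T\otimes\mathcal B(\TT)$-measurable, does not depend on $\beta$, and satisfies $|\Psi|\leq2M$. Conditioning on $\cG_T$ and applying Fubini's theorem gives $E\Psi(\cdot,\beta)=\int_0^1E\Psi(\cdot,\beta_u)\,du\leq\epsilon$.
\end{proof}

It is therefore enough to find a plan which satisfies \eqref{eq:enforce} for $\alpha,\beta\in\cT(\GG)$. In the rest of this subsection all stopping times are $\GG$-stopping times.

\subsubsection*{The case of finitely many dates}
Let $\widetilde X_t$ and $\widetilde Y_t$ equal $X_t$ and $Y_t$ for $t\leq\rho$, and let both equal $\zeta$ for $t>\rho$. These processes are in $\cD(\GG)$, and $H(a,b)=\widetilde Y_b\one_{\{b\leq a\}}+\widetilde X_a\one_{\{a<b\}}$. Apply Lemma \ref{lem:finite} to them with $\HH=\GG$ and
\[
\sigma\equiv\min\{t<T;\widetilde X_t>C_t\}\wedge T.
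\]
Then \eqref{eq:hyp} holds for every $\beta$, which gives \eqref{eq:enforce} with $\epsilon=0$. By backward induction, $V_t=C_t=\zeta=\widetilde X_t$ on $\{\rho<t\}$ for $t<T$. Hence $\sigma\leq\rho$ on $\{\sigma<T\}$, and $(\sigma,\theta)$ is a plan.

\subsubsection*{The general case}
Let $\epsilon>0$. For a plan $(\sigma,\theta)$, the largest gain from stopping late is
\[
d(\sigma,\theta)\equiv\sup_{\alpha\geq\sigma}E\left[H(\alpha,\theta)-H(\sigma,\theta)\right].
\]
If $\alpha$ is any stopping time and $B\in\cG_\sigma$ is contained in $\{\alpha\geq\sigma\}$, then
\begin{equation}\label{eq:local}
E\left[\left(H(\alpha,\theta)-H(\sigma,\theta)\right)\one_B\right]\leq d(\sigma,\theta).
\end{equation}
To see this, use the stopping time which equals $\alpha\vee\sigma$ on $B$ and $\sigma$ on $B^c$.

We construct plans $(\sigma_n,\theta_n)$, write $d_n\equiv d(\sigma_n,\theta_n)$, and show that one of these plans satisfies \eqref{eq:enforce}.

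\medskip\noindent\emph{Step 1: a plan with $d_0\leq\epsilon/4$.}
In discrete time take $\sigma_0=\theta_0=T$, so that $d_0=0$. In continuous time define the stopping time
\[
\lambda\equiv\inf\{t<T;X_t>Y_t\}\wedge T.
\]
Let $\sigma_0$ equal $\lambda$ on $\{\lambda<\rho\}$ and $T$ elsewhere. Note that $\sigma_0\wedge\rho=\lambda\wedge\rho$. For $h>0$ put $\theta_0\equiv(\sigma_0+h)\wedge T$. Then $(\sigma_0,\theta_0)$ is a plan, and for every $\alpha\geq\sigma_0$,
\[
H(\alpha,\theta_0)-H(\sigma_0,\theta_0)\leq\one_{\{\lambda<\rho\}}\left(\sup_{\lambda\leq t\leq\theta_0}\left((X_t\vee Y_t)-X_\lambda\right)+2M\one_{\{\rho<\theta_0\}}\right).
\]
Right-continuity gives $X_\lambda\geq Y_\lambda$ on $\{\lambda<T\}$. Hence the right-hand side tends to zero as $h\downarrow0$. It is bounded by $4M$, so $d_0\leq\epsilon/4$ for small $h$.

\medskip\noindent\emph{Step 2: the iteration.}
Suppose that the plan $(\sigma_n,\theta_n)$ violates \eqref{eq:enforce} for some $\alpha$ and $\beta$. Let $\eta$ be the time $\beta'$ formed with this plan, and put $\delta_n\equiv2^{-n-3}\epsilon$. Choose a stopping time $\gamma$ such that
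\begin{equation}\label{eq:gamma}
EH(\gamma,\eta)\geq\sup_\alpha EH(\alpha,\eta)-\delta_n,\qquad EH(\gamma,\eta)>EH(\sigma_n,\eta)+\epsilon.
\end{equation}
Define
\[
A_n\equiv\{\gamma<\sigma_n\wedge\eta,\ \gamma\leq\rho\},\qquad
(\sigma_{n+1},\theta_{n+1})\equiv\begin{cases}(\gamma,\eta)&\text{on }A_n,\\(\sigma_n,\theta_n)&\text{on }A_n^c.\end{cases}
\]
The event $A_n$ belongs to $\cG_\gamma$, and therefore also to $\cG_{\sigma_n}$, $\cG_\eta$ and $\cG_{\theta_n}$. Thus $(\sigma_{n+1},\theta_{n+1})$ is a plan. Moreover, $\sigma_{n+1}\leq\sigma_n$, with strict inequality on $A_n$.

Let $\alpha\geq\sigma_{n+1}$. Compare $\gamma$ with the stopping time which equals $\alpha\vee\gamma$ on $A_n$ and $\gamma$ on $A_n^c$. The first inequality in \eqref{eq:gamma} gives
\[
E\left[(H(\alpha,\eta)-H(\gamma,\eta))\one_{A_n}\right]\leq\delta_n.
\]
Adding \eqref{eq:local} for the plan $(\sigma_n,\theta_n)$ and $B=A_n^c$ yields $d_{n+1}\leq d_n+\delta_n$. Consequently, $d_n\leq\epsilon/2$ as long as the iteration continues.

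Next, let $B_n\equiv\{\sigma_n<\gamma\wedge\eta\}\in\cG_{\sigma_n}$. Outside the disjoint events $A_n$ and $B_n$, at least one of the following holds:
\[
\eta\leq\gamma\wedge\sigma_n,\qquad\gamma=\sigma_n,\qquad\rho<\gamma<\sigma_n\wedge\eta.
\]
Each of them implies that $H(\gamma,\eta)=H(\sigma_n,\eta)$. On $B_n$ we have $\eta=\theta_n$, so by \eqref{eq:local} this event contributes at most $d_n$ to $E[H(\gamma,\eta)-H(\sigma_n,\eta)]$. The second inequality in \eqref{eq:gamma} now gives
\begin{equation}\label{eq:gain}
E\Delta_n>\frac\epsilon2,\qquad\text{where }\ \Delta_n\equiv\left(X_{\sigma_{n+1}}-H(\sigma_n,\theta_{n+1})\right)\one_{A_n}.
\end{equation}

\medskip\noindent\emph{Step 3: the iteration terminates.}
Suppose that it continues forever. We claim that $\limsup_n\Delta_n\leq0$. This is clear for an $\omega$ which lies in only finitely many $A_n$. In discrete time there is no other possibility, because $\TT$ contains no infinite strictly decreasing sequence.

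In continuous time, let $\omega$ lie in infinitely many $A_n$. Once it has lain in two of them, $\sigma_n<\sigma_0\wedge\rho=\lambda\wedge\rho$. From then on $X_t\leq Y_t$ for all $t\leq\sigma_n$, and hence $H(\sigma_n,\theta_{n+1})\geq X_{\sigma_n\wedge\theta_{n+1}}$. Therefore
\[
\Delta_n\leq\left|X_{\sigma_{n+1}}-X_{\sigma_n\wedge\theta_{n+1}}\right|.
\]
Both times on the right lie between $\lim_k\sigma_k<T$ and $\sigma_n$. By right-continuity the bound tends to zero, which proves the claim.

Since $|\Delta_n|\leq2M$, Fatou's lemma gives $\limsup_nE\Delta_n\leq0$. This contradicts \eqref{eq:gain}. Hence some $(\sigma_n,\theta_n)$ satisfies \eqref{eq:enforce} for all $\alpha,\beta\in\cT(\GG)$, and Lemma \ref{lem:transfer} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:tau}}\label{sub:lemma}
Let $t<T$ and $l<j$. On $\{\theta_j\leq t\}$ we have $\sigma_j\leq t$, so by \eqref{eq:P} the conditions $\sigma_l=T$ and $\sigma_l>t$ are equivalent there. Hence
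\[
\{\tau^*_i\leq t\}=\{\sigma_i\leq t\}\cup\bigcup_{j>i}\Big\{\theta_j\leq t,\ p_j=i,\ \min_{i\leq l<j}\sigma_l>t\Big\},
\]
and this event belongs to $\cF^i_t$ by \eqref{eq:nested}. This proves the first part.

If $\tau^*_i\neq\sigma_i$, then $i<m(i)\leq N$ and
\[
\sigma_i=T\geq\tau^*_i=\theta_{m(i)}>\sigma_{m(i)}\geq\rho_i,
\]
which is the second part. Finally, $\rho_l\geq\rho_i$ for $l>i$. So, by the second part, the vectors $(\tau^*_l)_{l>i}$ and $(\sigma_l)_{l>i}$ differ only in coordinates where both exceed $\rho_i$. The third part follows. \qed

\subsection{Proof of Proposition \ref{prop:necessity}}\label{sub:necessity}
Since immersion fails, after centring and scaling we obtain $t<T$ and an $\cF^i_T$-measurable $Z$ such that $|Z|\leq1$, $E[Z|\cF^i_t]=0$, and $E[Z|\cF^1_t]$ is not a.s.\ zero. Put
\[
B\equiv\{E[Z|\cF^1_t]>0\},\qquad\chi\equiv\one_B-\one_{B^c},\qquad c\equiv E[Z\one_B]>0.
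\]
In discrete time let $s\equiv t$ and $W\equiv\{t\}$. In continuous time let $W\equiv[t,s)$, where $s\in(t,T)$ is so close to $t$ that
\begin{equation}\label{eq:s}
E\left|E[Z|\cF^i_s]\right|\leq c/2.
\end{equation}
Such an $s$ exists by backward martingale convergence and the right-continuity of $\FF^i$. In discrete time \eqref{eq:s} holds trivially. In both cases fix a nondecreasing sequence $u_n\in W$ which converges to $s$.

\medskip\noindent\emph{The payoffs.}
The three endings in the following table are called \emph{regular}.
\begin{center}
\begin{tabular}{l|ccc}
&Player 1&Player $i$&other players\\\hline
Player 1 ends the game at a date in $W$&$0$&$1$&$0$\\
Player $i$ ends the game at a date in $W$&$\chi$&$0$&$0$\\
The game ends at $T$&$-\chi$&$Z$&$0$
\end{tabular}
\end{center}
Any other ending pays $-2$ to the player who ends the game and $2$ to everyone else. These payoffs are bounded, suitably adapted and right-continuous, so they form a payoff system. Let $(\tau_1,\ldots,\tau_N)$ be a pure-strategy $\epsilon$-equilibrium. We show that $\epsilon\geq c/(18N+6)$.

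\medskip\noindent\emph{Removing irregular endings.}
Let $\bar\tau_j$ equal $\tau_j$ if $j\in\{1,i\}$ and $\tau_j\in W$, and $T$ otherwise. If Player $j$ alone switches to $\bar\tau_j$, he gains at least $1$ on the event that he was ending the game irregularly, and elsewhere the outcome is unchanged. Hence an irregular ending has probability at most $N\epsilon$.

A regular ending is unchanged when all players switch, so no player loses more than $3N\epsilon$ from the joint switch. Moreover, if $j\in\{1,i\}$ and $\alpha\in\cT(\FF^j)$ takes values in $W\cup\{T\}$, then $J_j(\alpha,\bar\tau_{-j})\leq J_j(\alpha,\tau_{-j})$. Indeed, the two outcomes differ only when the second one pays $2$ to Player $j$. It follows that at the profile $(\bar\tau_1,\ldots,\bar\tau_N)$ no such deviation gains more than
\[
\delta\equiv(3N+1)\epsilon.
\]
Write $\tau\equiv\bar\tau_1$ and $\nu\equiv\bar\tau_i$, and define
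\[
S\equiv\{\nu<T\}\in\cF^i_s,\qquad O\equiv\{\tau>\nu\}\cup\{\tau=T\},\qquad Q\equiv(S\cap B)\cup(S^c\cap B^c).
\]

\medskip\noindent\emph{Deviations of Player 1.}
His realized payoff is $\one_{O\cap Q}-\one_{O\setminus Q}$. Consider the $\FF^1$-stopping time which equals $\nu$ on $B^c$, $T$ on $B\cap\{\nu\leq u_n\}$, and $u_n$ on $B\cap\{\nu>u_n\}$. It pays $\one_{B^c\cap S^c}+\one_{B\cap\{\nu\leq u_n\}}$, which converges to $\one_Q$. Therefore
\begin{equation}\label{eq:OQ}
P(O\triangle Q)=P(Q)-P(O\cap Q)+P(O\setminus Q)\leq\delta.
\end{equation}

\medskip\noindent\emph{Deviations of Player $i$.}
His realized payoff is $\one_{O^c}+Z\one_{O\cap S^c}$. The deviation $T$ pays at least $\one_{O^c}+Z\one_O$, because $Z\leq1$ and $O^c\subseteq\{\tau<T\}$. The deviation $\nu\wedge u_n$ pays $\one_{\{\tau\leq\nu\wedge u_n\}}$, which converges to $\one_{O^c}$. Therefore
\[
E[Z\one_{O\cap S}]\leq\delta,\qquad-E[Z\one_{O\cap S^c}]\leq\delta.
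\]
Add these inequalities and use \eqref{eq:OQ} to replace $O$ by $Q$. Since $\one_Q(\one_S-\one_{S^c})=\one_B+\one_S-1$ and $EZ=0$, we obtain from \eqref{eq:s} that
\[
3\delta\geq E\left[Z\one_Q(\one_S-\one_{S^c})\right]=c+E[Z\one_S]\geq c/2.
\]
This is the required bound on $\epsilon$. \qed

\begin{remark}
The assumption that players observe their own payoffs cannot be removed from Theorem \ref{thm:main}. If the payoffs were only required to be $\FF^1$-adapted, then $Z$ could be taken $\cF^1_t$-measurable. The same proof would then apply whenever $\cF^i_t\neq\cF^1_t$ for some $t<T$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:example}}\label{sub:example}
Although the filtrations are nested, $\cF_0$ and $\cG_1$ need not be comparable. We use this to embed a static Bayesian game whose information is not nested.

\medskip\noindent\emph{Step 1: the game.}
Label every vertex of the infinite rooted ternary tree with one uniform variable on $[-\frac12,\frac12]$ and three uniform signs, all independent. Let $(\mathcal Z,\mu)$ be the resulting probability space. For $z\in\mathcal Z$, let $U(z),s_1(z),s_2(z),s_3(z)$ be the labels of the root, and let $z^1,z^2,z^3\in\mathcal Z$ be the labelled subtrees of its children. These seven objects are independent, and each $z^j$ has law $\mu$. Put $c\equiv U-s_1-s_2-s_3$. For a measurable $h:\mathcal Z\to[0,1]$ define
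\[
L_h(z)\equiv U(z)+\sum_{j=1}^3s_j(z)\left(2h(z^j)-1\right)=c(z)+2\sum_{j=1}^3s_j(z)h(z^j).
\]

The state is a pair $(\kappa,z)$, where $\kappa$ is uniform on $\{-3,\ldots,3\}$, $z$ has law $\mu$, and the two are independent. With an extra symbol $*$, define the signals
\[
(x,y)\equiv\begin{cases}(z,z^{\kappa}),&\kappa>0,\\(*,z),&\kappa=0,\\(z^{-\kappa},z),&\kappa<0.\end{cases}
\]
Up to null sets, let $\cG_0$ be trivial, $\cF_0=\sigma(x)$, $\cG_1=\sigma(y)$, $\cF_1=\sigma(x,y)$ and $\cG_2=\cF_2=\sigma(\kappa,z)$. The payoffs are
\begin{gather*}
X^1_0=\begin{cases}-c(x)/6,&x\neq*,\\-1,&x=*,\end{cases}\qquad Y^1_0=1,\qquad X^2_0=-5,\qquad Y^2_0=0,\\
X^1_1=-5,\qquad Y^1_1=X^2_1=Y^2_1=0,\\
X^1_2=Y^1_2=\begin{cases}2s_\kappa(z),&\kappa>0,\\0,&\kappa\leq0,\end{cases}\qquad
X^2_2=Y^2_2=\begin{cases}0,&\kappa>0,\\c(z),&\kappa=0,\\2s_{-\kappa}(z),&\kappa<0.\end{cases}
\end{gather*}
They are suitably adapted. Since $|c|\leq7/2$, they lie in $[-5,5]$ and satisfy $X^i\leq Y^i$.

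Suppose that $(\tau,\nu)$ is an $\epsilon$-equilibrium in randomized stopping times, where $0<\epsilon\leq1/14$. All constants implied by $O(\cdot)$ below are absolute.

\medskip\noindent\emph{Step 2: reduction to one decision for each player.}
Consider three modifications.
\begin{itemize}
\item Replace $\tau$ by $2$ on $\{x=*,\tau=0\}$. Player 1 gains at least $1$ on this event, so its probability is at most $\epsilon$. In particular, $P(\tau>0)\geq1/14$.
\item Replace $\nu$ by $2$ on $\{\nu=0\}$. Player 2 gains at least $1$ on $\{\nu=0<\tau\}$, and elsewhere nothing changes. As $\cG_0$ is trivial, $\{\nu=0\}$ is independent of $\tau$. Hence $P(\nu=0)\leq14\epsilon$.
\item Replace $\tau$ by $2$ on $\{\tau=1\}$. Player 1 gains at least $1$ on $\{\tau=1\leq\nu\}$, and elsewhere nothing changes. Hence $P(\tau=1)\leq15\epsilon$.
\end{itemize}
The payoffs are bounded, so after making all three modifications we have an $O(\epsilon)$-equilibrium. In it, Player 1 chooses $2$ with some probability $a(x)$ and $0$ otherwise, where $a(*)=1$. Player 2 chooses $2$ with some probability $b(y)$ and $1$ otherwise. For any strategies of this form, using $\int c\,d\mu=0$,
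\begin{align*}
J_1&=E\left[(1-a(x))X^1_0+a(x)b(y)X^1_2\right]=\frac17\int aL_b\,d\mu,\\
J_2&=E\left[a(x)b(y)Y^2_2\right]=\frac17\int bL_a\,d\mu.
\end{align*}

\medskip\noindent\emph{Step 3: the strategies nearly obey a majority rule.}
Put $f\equiv\sgn L_b$ and $g\equiv\sgn L_a$, with $\sgn0=1$. Comparing $a$ with the deviation $(1+f)/2$ gives
\[
\int|L_b|\,|f-(2a-1)|\,d\mu=2\int(L_b^+-aL_b)\,d\mu=O(\epsilon).
\]
Since $U$ is independent of $L_b-U$, we have $\mu(|L_b|\leq\sqrt\epsilon)\leq2\sqrt\epsilon$. Hence $\|f-(2a-1)\|_1=O(\sqrt\epsilon)$, where the norm is that of $L^1(\mu)$. In the same way, $\|g-(2b-1)\|_1=O(\sqrt\epsilon)$.

For a measurable $h:\mathcal Z\to\{-1,1\}$ let
\[
\Phi h(z)\equiv\sgn\sum_{j=1}^3s_j(z)h(z^j).
\]
The function $U(z)+\sum_js_j(z)g(z^j)$ has sign $\Phi g$ and modulus at least $1/2$. Its $L^1$-distance from $L_b$ is $O(\sqrt\epsilon)$. Markov's inequality, and the same argument for $L_a$, give
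\begin{equation}\label{eq:majority}
\|f-\Phi g\|_1+\|g-\Phi f\|_1=O(\sqrt\epsilon).
\end{equation}

\medskip\noindent\emph{Step 4: this is impossible for small $\epsilon$.}
Let $\mathcal A_n$ be generated by the labels at depth less than $n$, so that $\mathcal A_0$ is trivial. For $h:\mathcal Z\to\{-1,1\}$ put $h_n\equiv E_\mu[h|\mathcal A_n]$ and $q_n(h)\equiv\int h_n^2\,d\mu$. Then $|q_n(h)-q_n(\tilde h)|\leq2\|h-\tilde h\|_1$, and $q_n(h)\to1$ by martingale convergence.

For signs $w_1,w_2,w_3$ one has $\sgn(w_1+w_2+w_3)=\frac12(w_1+w_2+w_3-w_1w_2w_3)$. By the independence of the subtrees,
\[
E_\mu[\Phi h|\mathcal A_{n+1}](z)=\frac12\Big(\sum_{j=1}^3s_j(z)h_n(z^j)-\prod_{j=1}^3s_j(z)h_n(z^j)\Big).
\]
The signs $s_j$ make these four terms centred and orthogonal. Consequently,
\[
q_0(\Phi h)=0,\qquad q_{n+1}(\Phi h)=\frac{3q_n(h)+q_n(h)^3}4.
\]
Let $r_n\equiv\max\{q_n(f),q_n(g)\}$. By \eqref{eq:majority}, there is an absolute constant $K$ such that
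\[
r_0\leq K\sqrt\epsilon,\qquad r_{n+1}\leq\frac{3r_n+r_n^3}4+K\sqrt\epsilon.
\]
If $K\sqrt\epsilon\leq3/32$, then induction gives $r_n\leq1/2$ for every $n$. This contradicts $r_n\to1$. Hence there is no $\epsilon$-equilibrium when $\epsilon$ is small enough. \qed

\end{document}
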